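# THE OPTIMAL RATE OF QUADRATIC OPTIMIZATION OVER THE FIXED POINTS OF A NONEXPANSIVE MAPPING IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

We consider the minimization of a known, strongly positive quadratic functional over the fixed point set of a nonexpansive map $T$ of an infinite-dimensional Hilbert space, when $T$ may be evaluated $n$ times. We show that the least worst-case fixed point residual of an output whose cost does not exceed the constrained minimum has exact order $(\ln n)/n$. If the bottom of the spectrum of the quadratic form is essential, this residual is asymptotic to $R\sqrt\kappa\,(\ln n)/(2n)$. Here $\kappa$ is the condition number, and $R$ bounds the normalized energy distance between the constrained and unconstrained minimizers. The iteration of Yamada et al. and Rhoades, with steps adapted to $n$, attains this constant, and no deterministic or randomized method improves it. Under the same spectral assumption, we find the number of evaluations needed for small tolerances, up to absolute constants and uniformly in $\kappa$. For affine maps the logarithm disappears.

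2020 Mathematics Subject Classification: 47H09, 47J26, 90C25, 90C60

In signal estimation and in bilevel optimization, the feasible set is often available only as the fixed point set of a map, and a quadratic criterion is used to choose among the feasible points. (See, e.g., [4, 15, 19].) Many iteration schemes converge to the chosen point, and some were designed in order to converge faster. (See, e.g., [7].) In this paper, we determine how fast any scheme can be.

Let $\mathcal H$ be an infinite-dimensional real Hilbert space, and let $T:\mathcal H\to\mathcal H$ be nonexpansive with $F:=\operatorname{Fix}(T)\ne\varnothing$. Let $u^*$ be the minimizer over $F$ of

$$\Theta(u):=\tfrac12\langle Au,u\rangle-\langle b,u\rangle, \tag{1}$$

where $b\in\mathcal H$ and $A$ is bounded, selfadjoint, and strongly positive. We scale $\Theta$ so that the least point of the spectrum of $A$ is $1$. Then $\kappa:=\|A\|$ is the condition number. Write $a:=A^{-1}b$ and $\|x\|_A:=\langle Ax,x\rangle^{1/2}$.

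Let $\gamma\in[1,\kappa]$ be the least point of the essential spectrum of $A$. Thus $\gamma=1$ unless $1$ is an isolated eigenvalue of finite multiplicity. In particular, $\gamma=1$ for the best approximation problem, where $A=I$, and whenever $A-I$ is compact.

Yamada et al. [19] proved that, for suitable $\lambda_k\to0$, the sequence

$$u_{k+1}=\lambda_kb+(I-\lambda_kA)Tu_k \tag{2}$$

converges strongly to $u^*$; see also [18]. They treated a finite family of maps cyclically, under a condition on the fixed points of its products. Rhoades [14] dispensed with that condition by using the $W$-mappings of Atsushiba and Takahashi [1]. For constant weights in $(0,1)$, his scheme is (2) with $T=W$. These theorems give no rate.

Rates are known for the residual $\|u_n-Tu_n\|$. Sabach and Shtern [15] obtained $O(1/n)$ with steps of order $1/k$. For $A=I$, (2) is the iteration of Halpern [5]. With $u_0=a$ and $\lambda_k=1/(k+2)$, its residual is at most $2\|u^*-a\|/(n+1)$ [9, 11]. Park and Ryu [13] proved that no deterministic method has a better bound. (For later developments, see [2, 8].)

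Such bounds say nothing about the cost. For example, let $A=I$ and $b=0$ in the plane $\mathbb C$, and let $T$ be the rotation about $1$ through the angle $\pi/(n+1)$. Then $u^*=1$, and Halpern's iteration gives

$$u_n=1-\frac{1+i\cot(\pi/(2n+2))}{n+1}.$$

Hence $\Theta(u_n)/\Theta(u^*)\to1+4/\pi^2$. However large $n$ is, there is a map for which the cost of $u_n$ is about forty percent too high.

We will therefore measure both errors. Fix $R>0$, and call $T$ *admissible* if

$$\|u^*-a\|_A\le R. \tag{3}$$

A point $u$ is an *$(\varepsilon,\delta)$-solution* if

$$\|u-Tu\|\le\varepsilon R,\qquad \Theta(u)\le\Theta(u^*)+\tfrac12\delta R^2. \tag{4}$$

The one-sided condition on the cost is customary in bilevel optimization. (See, e.g., [20].)

A *method* knows $A$, $b$, $R$, and the tolerances. It evaluates $T$ at $n$ points, each of which may depend on the earlier replies, and then outputs a point. All other computation is free. We say that $n$ evaluations are *insufficient* for $(\varepsilon,\delta)$ if, for every such method, deterministic or randomized, the infimum over admissible $T$ of the probability of producing an $(\varepsilon,\delta)$-solution is zero.

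Theorem 1 shows that, when $\gamma=1$ and $\delta_n\to0$, the best residual compatible with the cost tolerance $\delta_n$ is

$$(1+o(1))\,\frac{R\sqrt\kappa}{2n}\,\ln\frac1{\delta_n+1/n}, \tag{5}$$

and that (2) attains it. For other $A$, the upper and lower bounds differ asymptotically by the factor $\gamma$. There are two consequences.

* For every $A$, including $A=I$, no method has both a uniform residual bound $O(1/n)$ and a uniform bound on the excess cost which tends to zero.
* When $\gamma=1$, no use of preconditioning, inertia, or conjugate directions can improve even the leading constant of (2) in the worst case.

For $\gamma=1$, Theorem 2 gives the complexity uniformly in $\kappa$. Theorem 3 shows that the factor $\sqrt\kappa$ is already forced by affine maps, whereas the logarithm is caused by nonlinearity.

The order of the upper bound has a precedent. Samadi and Yousefian [16] use a regularization parameter of order $(\ln n)/n$ to bound gap functions of averaged extragradient iterates. Our steps resemble those of [13], and the induction leading to (13) follows [15]. The main new point is the lower bound. It uses a shift operator, as in [12, 13], and it hides coordinates from randomized methods in the manner of [3]. We combine the shift with a translation in the direction where $A$ is largest. The part of the map which a method can see then has no approximate fixed point of acceptable cost, and a true fixed point is inserted afterwards by extension.

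We will use the Kirszbraun–Valentine theorem [17]: every nonexpansive map from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$.

**Theorem 1.** *There are constants $\Lambda_0$ and $C$, depending only on $\kappa$, with the following property. Let $n\ge1$ and $\delta\ge0$, and assume that $\Lambda:=\ln\bigl(1/(\delta+1/n)\bigr)\ge\Lambda_0$.*

(a) *Define $\{u_k\}$ by (2), with $u_0=a$ and*

$$\lambda_k=\max\Bigl\{\lambda,\frac2{k+4\kappa}\Bigr\},\qquad \lambda=\frac{\Lambda/2+3+\ln(4\kappa)}{n}. \tag{6}$$

*Then, for every admissible $T$, the point $u_n$ is an $(\varepsilon,\delta)$-solution with $\varepsilon=\sqrt\kappa\,(\Lambda+C)/(2n)$.*

(b) *If $\varepsilon=\sqrt\kappa\,(\Lambda-3\ln\Lambda-2)/(2\gamma n)$, then $n$ evaluations are insufficient for $(\varepsilon,\delta)$.*

*Proof.* After a translation and a dilation, we may assume, here and in the later proofs, that $b=0$ and $R=1$. Then $r:=\|u^*\|_A\le1$, and (4) becomes

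$$\|u-Tu\|\le\varepsilon,\qquad \|u\|_A^2\le r^2+\delta. \tag{7}$$

Since $I\le A\le\kappa I$,

$$\|x\|\le\|x\|_A\le\|Ax\|\le\sqrt\kappa\,\|x\|_A\quad\forall x\in\mathcal H. \tag{8}$$

To prove (a), we first consider (2) with $u_0=0$ and any steps satisfying

$$\frac1{2\kappa}\le\lambda_0\le\frac1\kappa,\qquad 0\le\frac1{\lambda_{k+1}}-\frac1{\lambda_k}\le\frac12. \tag{9}$$

Put $v_k=Tu_k$ and $d_k=\|u_{k+1}-u_k\|$. Since $u_{k+1}=v_k-\lambda_kAv_k$,

$$\begin{aligned}
\|u_{k+1}\|_A^2&\le\|v_k\|_A^2-\lambda_k(2-\lambda_k\kappa)\|Av_k\|^2,\\
\|v_k\|_A^2-r^2&\le2\langle Av_k,v_k-u^*\rangle-\|v_k-u^*\|^2,\\
2\lambda_k\langle Av_k,v_k-u^*\rangle&=\|v_k-u^*\|^2-\|u_{k+1}-u^*\|^2+\lambda_k^2\|Av_k\|^2.
\end{aligned}$$

Combining these, and using $\|v_k-u^*\|\le\|u_k-u^*\|$, we obtain

$$\lambda_k\bigl(\|u_{k+1}\|_A^2-r^2\bigr)\le(1-\lambda_k)\|u_k-u^*\|^2-\|u_{k+1}-u^*\|^2-\lambda_k^2(1-\lambda_k\kappa)\|Av_k\|^2. \tag{10}$$

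In particular, $\|u_{k+1}-u^*\|^2\le(1-\lambda_k)\|u_k-u^*\|^2+\lambda_kr^2$. By induction and (8),

$$\|u_k-u^*\|\le r,\qquad \|Av_k\|\le\kappa\|v_k-u^*\|+\|Au^*\|\le2\kappa r. \tag{11}$$

Next, $u_{k+2}-u_{k+1}=(I-\lambda_{k+1}A)(v_{k+1}-v_k)+(\lambda_k-\lambda_{k+1})Av_k$, so that

$$d_{k+1}\le(1-\lambda_{k+1})d_k+2\kappa r(\lambda_k-\lambda_{k+1}). \tag{12}$$

We have $d_0\le2r\le4\kappa r\lambda_0$. Also, (9) gives $\frac32(\lambda_k-\lambda_{k+1})\le\lambda_k\lambda_{k+1}$. Therefore (12) yields, by induction, the first of the estimates

$$d_k\le4\kappa r\lambda_k,\qquad \|u_{k+1}-Tu_{k+1}\|\le\lambda_k\|Av_k\|+d_k\le6\kappa r\lambda_k. \tag{13}$$

The second follows by inserting $v_k$ between $u_{k+1}$ and $Tu_{k+1}$.

Now let $\lambda_k=\max\{\lambda,2/(k+4\kappa)\}$, where $\lambda$ is any number with $4/n\le\lambda\le1/(2\kappa)$. Then (9) holds, and $\lambda_k=\lambda$ for $k\ge k_0:=\lfloor2/\lambda\rfloor$. Since $k_0\le n-1$, (12) and (13) give

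$$d_{n-1}\le4\kappa r\lambda(1-\lambda)^{n-1-k_0}\le w\lambda r,\qquad w:=4\kappa e^{3-\lambda n}. \tag{14}$$

For real $t$ and $d$, we have $(1-\lambda)(t+d)^2-t^2\le d^2/\lambda$. Applying this in (10), with $t=\|u_n-u^*\|$ and $d=d_{n-1}$,

$$\|u_n\|_A^2-r^2\le w^2r^2-\frac\lambda2\|Av_{n-1}\|^2.$$

If $\|u_n\|_A>r$, then $\|Av_{n-1}\|\ge\|v_{n-1}\|_A\ge\|u_n\|_A>r$. Thus, in every case,

$$\|u_n\|_A^2\le r^2\bigl(1+\max\{0,w^2-\lambda/2\}\bigr). \tag{15}$$

Consequently, $(1-\lambda\kappa)\|Av_{n-1}\|\le\|Au_n\|\le\sqrt\kappa\,r(1+w)$. From (13) and (14),

$$\|u_n-Tu_n\|\le\lambda r\Bigl(\frac{\sqrt\kappa\,(1+w)}{1-\lambda\kappa}+w\Bigr). \tag{16}$$

Take $\lambda$ as in (6). Since $1/n\le e^{-\Lambda}$, we have $4/n\le\lambda\le1/(2\kappa)$ when $\Lambda_0$ is large. Moreover, $w^2=e^{-\Lambda}=\delta+1/n$, so (15) gives $\|u_n\|_A^2\le r^2+\delta$. The numbers $w\Lambda$ and $\lambda\Lambda$ are bounded in terms of $\kappa$. Hence the right side of (16) is at most $\sqrt\kappa(\Lambda+C)/(2n)$, and (a) is proved.

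We turn to (b), beginning with a criterion valid for all $n\ge0$ and $\delta\ge0$. Let $\varepsilon_1>0$, let $h,y_1,\dots,y_{n+1}$ be real numbers, and define $\sigma,P\ge0$ by

$$\sigma^2=\kappa h^2+\gamma\sum_{j=1}^{n+1}y_j^2,\qquad P^2=\frac{\varepsilon_1^2}\kappa+\frac1\gamma\sum_{j=1}^n(y_j-y_{j+1})^2. \tag{17}$$

We will show that $n$ evaluations are insufficient for $(\varepsilon,\delta)$, for every $\varepsilon<\varepsilon_1$, provided that

$$\sigma<1,\qquad 2P\sqrt{\sigma^2+\delta}<y_1^2+2\varepsilon_1h-\varepsilon_1^2. \tag{18}$$

Fix $\rho>\sqrt{\sigma^2+\delta}$ such that $2P\rho<y_1^2+2\varepsilon_1h-\varepsilon_1^2$, and let $K=\{x:\|x\|_A\le\rho\}$. A small number $\tau>0$ and a large integer $M$ will be chosen, in that order.

Let $e$ be a unit vector in the spectral subspace of $A$ for $[\kappa-\tau,\kappa]$. The spectral subspace for $[\gamma-\tau,\gamma+\tau]$ is infinite-dimensional. It therefore contains $(n+1)M$ orthonormal vectors orthogonal to $e$. Divide them into $n+1$ blocks of size $M$, and choose $f_j$ from the $j$th block, uniformly and independently. Define

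$$z=he+\sum_{j=1}^{n+1}y_jf_j,\qquad p=\varepsilon_1e+\sum_{j=1}^n(y_j-y_{j+1})f_j. \tag{19}$$

Below, $o(1)$ denotes a quantity which tends to zero with $\tau$, uniformly in $M$, in the choice of the $f_j$, and in $x\in K$. We have $\|z\|_A^2=\sigma^2+o(1)$ and $\langle A^{-1}p,p\rangle=P^2+o(1)$. Thus, for small $\tau$,

$$\|z\|_A\le1,\qquad\|z\|_A^2+\delta\le\rho^2,\qquad\langle x,p\rangle\le P\rho+o(1)\quad\forall x\in K. \tag{20}$$

Let $\varphi(t)=\operatorname{sgn}(t)\max\{|t|-\tau,0\}$. Writing $\xi_0=\langle x,e\rangle$ and $\xi_j=\langle x,f_j\rangle$, define

$$Sx=(\xi_0+\varepsilon_1)e+y_1f_1+\sum_{j=1}^n\varphi(\xi_j)f_{j+1}. \tag{21}$$

The map $S$ is nonexpansive. Let $D=\{x\in K:|\xi_{n+1}|\le\tau\}$. For $x\in D$, Bessel's inequality and (20) give

$$\begin{aligned}
\|Sx-z\|^2-\|x-z\|^2
&\le2\varepsilon_1(\xi_0-h)+\varepsilon_1^2+\sum_{j=1}^n\bigl[(\xi_j-y_{j+1})^2-(\xi_j-y_j)^2\bigr]-y_{n+1}^2+o(1)\\
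&=2\langle x,p\rangle-2\varepsilon_1h+\varepsilon_1^2-y_1^2+o(1)\\
&\le2P\rho-\bigl(y_1^2+2\varepsilon_1h-\varepsilon_1^2\bigr)+o(1).
\end{aligned} \tag{22}$$

Fix $\tau$ so small that the last expression is negative. Then $z\notin D$, and the map which equals $S$ on $D$ and fixes $z$ is nonexpansive on $D\cup\{z\}$. Extend it to a nonexpansive map $S'$ of $\mathcal H$, and set $T=S'P_K$, where $P_K$ is the metric projection onto $K$.

Since $z\in K$, we have $Tz=z$. Hence $r\le\|z\|_A\le1$, and $T$ is admissible. By (7) and (20), every $(\varepsilon,\delta)$-solution lies in $K$. On the other hand, $\langle Tx-x,e\rangle=\varepsilon_1>\varepsilon$ for $x\in D$. Therefore,

$$\text{if }P_Kx\in D,\text{ then }x\text{ is not an }(\varepsilon,\delta)\text{-solution}. \tag{23}$$

Consider any method, and condition on its internal randomness. Let $x_1,\dots,x_n$ be its queries, and $x_{n+1}$ its output, in a simulated run in which the reply to $x_k$ is

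$$\bigl(\langle P_Kx_k,e\rangle+\varepsilon_1\bigr)e+y_1f_1+\sum_{j=1}^{k-1}\varphi\bigl(\langle P_Kx_k,f_j\rangle\bigr)f_{j+1}. \tag{24}$$

In this run, $x_k$ depends only on $f_1,\dots,f_{k-1}$. Since $\|P_Kx_k\|\le\rho$, at most $\rho^2/\tau^2$ vectors $f$ of any block satisfy $|\langle P_Kx_k,f\rangle|>\tau$. Thus, outside an event of probability at most $(n+1)^2\rho^2/(M\tau^2)$,

$$|\langle P_Kx_k,f_j\rangle|\le\tau\qquad(1\le k\le j\le n+1). \tag{25}$$

When (25) holds, every $P_Kx_k$ belongs to $D$, and (24) equals $SP_Kx_k=Tx_k$. The simulated run is then the true run, and the output fails by (23). Averaging over the internal randomness, we find a choice of the $f_j$ for which the probability of success is at most $(n+1)^2\rho^2/(M\tau^2)$. Since $M$ is arbitrary, the criterion is proved.

We now choose the numbers in (17). Let $0<\theta<1/2$ and $0<\lambda<1/\gamma$, and put $q=1-\lambda\gamma$. Take

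$$h=\sqrt{\frac{1-2\theta}\kappa},\qquad\varepsilon_1=\lambda\kappa h,\qquad y_j=y_1q^{j-1},$$

where $y_1>0$ is determined by $\gamma\sum_{j=1}^{n+1}y_j^2=\theta$. Then $\sigma^2=1-\theta$. Also, $\theta\le\gamma y_1^2/(1-q)$, so that $y_1^2\ge\lambda\theta$.

With $Y=\sum_{j=1}^ny_j^2$, we have $P^2=\lambda^2(\kappa h^2+\gamma Y)$. Hence

$$\begin{aligned}
2P\sqrt{\sigma^2+\delta}&\le\frac{P^2}\lambda+\lambda(\sigma^2+\delta)=2\varepsilon_1h+2\lambda\gamma Y+\lambda\gamma y_{n+1}^2+\lambda\delta,\\
y_1^2&=y_{n+1}^2+(1-q^2)Y=y_{n+1}^2+2\lambda\gamma Y-\lambda^2\gamma^2Y.
\end{aligned}$$

Since $\lambda^2\gamma^2Y+\varepsilon_1^2\le\lambda^2\kappa$, the right side of the second inequality in (18) exceeds the left by at least

$$qy_{n+1}^2-\lambda^2\kappa-\lambda\delta\ge\lambda\bigl(\theta q^{2n+1}-\lambda\kappa-\delta\bigr).$$

Therefore, $n$ evaluations are insufficient for $(\varepsilon,\delta)$ whenever

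$$\theta(1-\lambda\gamma)^{2n+1}>\delta+\lambda\kappa,\qquad\varepsilon<\lambda\sqrt{\kappa(1-2\theta)}. \tag{26}$$

Finally, take $\theta=1/\Lambda$ and $\lambda=(\Lambda-3\ln\Lambda)/(2\gamma n)$. Since $\lambda\gamma\le(\ln n)/(2n)$ and $n\ge e^{\Lambda_0}$, we have, for large $\Lambda_0$,

$$\theta(1-\lambda\gamma)^{2n+1}\ge\tfrac12\theta e^{-2n\lambda\gamma}=\tfrac12\Lambda^2e^{-\Lambda}>\bigl(1+\tfrac12\kappa\Lambda\bigr)e^{-\Lambda}\ge\delta+\lambda\kappa.$$

Also, $(\Lambda-3\ln\Lambda)\sqrt{1-2/\Lambda}>\Lambda-3\ln\Lambda-2$. Thus (26) holds, and (b) follows. $\square$

The constants in Theorem 1 depend on $\kappa$. For badly conditioned problems, the next result shows that the complexity levels off at $\varepsilon^{-2}$. Its upper bound uses $A^{-1}$ and an outer approximation procedure of the type introduced by Haugazeau [6].

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le1/40$ and $0\le\delta\le1$, and define*

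$$\Phi=\frac{\sqrt\kappa}\varepsilon\,\ln\Bigl(1+\frac1{\delta+\varepsilon\sqrt\kappa}\Bigr). \tag{27}$$

(a) *A deterministic method finds an $(\varepsilon,\delta)$-solution for every admissible $T$ with at most $C\Phi$ evaluations.*

(b) *If $\gamma=1$ and $n\le c\Phi$, then $n$ evaluations are insufficient for $(\varepsilon,\delta)$.*

*Proof.* Put $s=\delta+\varepsilon\sqrt\kappa$ and $G=I-T$. Note that $\Phi\ge\sqrt\kappa/(\varepsilon(1+s))>1$. Since $T$ is nonexpansive,

$$2\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2. \tag{28}$$

Define $\widetilde T=I-A^{-1}G$. By (28) and $A^{-1}\le I$, the map $\widetilde T$ is nonexpansive for $\|\cdot\|_A$. It has fixed point set $F$, and each evaluation of it costs one evaluation of $T$. By (8),

$$\|x-Tx\|\le\sqrt\kappa\,\|x-\widetilde Tx\|_A. \tag{29}$$

In the space $(\mathcal H,\|\cdot\|_A)$, the functional $\Theta$ has condition number $1$. We may therefore apply (9)–(16) to $\widetilde T$ in that space, with $\kappa$ replaced by $1$.

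Suppose first that $\delta\ge\varepsilon\sqrt\kappa$. Take $\lambda=\varepsilon/(5\sqrt\kappa)$ and $n=\lceil\lambda^{-1}(3+\ln(4/\sqrt\delta))\rceil$. Then $w\le\sqrt\delta\le1$. By (15), (16), and (29), $u_n$ is an $(\varepsilon,\delta)$-solution. Since $s\le2\delta\le2$, we have $n\le C\Phi$.

Now suppose that $\delta<\varepsilon\sqrt\kappa$. We will find an $(\varepsilon,0)$-solution. Let $\mu=\varepsilon/(2\sqrt\kappa)$, and let $\bar x$ be the fixed point of the contraction $\widetilde T/(1+\mu)$. Then $G\bar x=-\mu A\bar x$. Applying (28) to $\bar x$ and $u^*$ gives $\langle A\bar x,\bar x-u^*\rangle\le0$. Hence

$$\|\bar x\|_A\le r\le1,\qquad\|G\bar x\|\le\varepsilon/2. \tag{30}$$

Let $\eta=\min\{1,\varepsilon\sqrt\kappa\}$. Iterating the contraction from $0$ produces a point $x'$ with $\|x'-\bar x\|_A\le\eta$, in at most $1+(4\sqrt\kappa/\varepsilon)\ln(1/\eta)$ evaluations. Set $C_0=\{x:\|x-x'\|_A\le\eta\}$.

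Given $C_j$, let $p_j$ minimize $\Theta$ over $C_j$, and compute $g_j=Gp_j$. If $\|g_j\|\le\varepsilon$, output $p_j$. Otherwise, define

$$C_{j+1}=\bigl\{x\in C_j:\langle g_j,p_j-x\rangle\ge\tfrac18\|g_j\|^2\bigr\}. \tag{31}$$

We claim that $\bar x\in C_j$ for every $j$. This is true for $j=0$. If it holds for $j$, then $\Theta(p_j)\le\Theta(\bar x)$, so that $\langle A\bar x,p_j-\bar x\rangle\le0$. Equivalently, $\langle G\bar x,p_j-\bar x\rangle\ge0$. When $\|g_j\|>\varepsilon$, (28) and (30) now yield

$$\langle g_j,p_j-\bar x\rangle\ge\tfrac12\|g_j-G\bar x\|^2\ge\tfrac18\|g_j\|^2,$$

which proves the claim. In particular, $\|p_j\|_A\le\|\bar x\|_A\le r$, so any output is an $(\varepsilon,0)$-solution.

From (31), $\|p_{j+1}-p_j\|\ge\varepsilon/8$. Since $p_{j+1}\in C_j$ and $p_j$ minimizes $\Theta$ there,

$$\|p_{j+1}\|_A^2\ge\|p_j\|_A^2+\|p_{j+1}-p_j\|_A^2\ge\|p_j\|_A^2+\varepsilon^2/64.$$

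But $\|\bar x\|_A^2-\|p_0\|_A^2\le4\eta$. Thus the procedure stops after at most $1+256\eta/\varepsilon^2$ evaluations. The total number of evaluations is at most

$$2+\frac{\sqrt\kappa}\varepsilon\Bigl(4\ln\frac1\eta+256\min\Bigl\{1,\frac1{\varepsilon\sqrt\kappa}\Bigr\}\Bigr).$$

This is at most $C\Phi$, because $s\le2\varepsilon\sqrt\kappa$. Part (a) is proved.

For (b), suppose first that $s\ge1/100$. In (17), take $h=0$, $\varepsilon_1=2\varepsilon$, and $y_j=(2n+2)^{-1/2}$ for all $j$. Then $\sigma^2=1/2$ and $P=2\varepsilon/\sqrt\kappa$. Condition (18) holds whenever

$$n+1\le X:=\frac{\sqrt\kappa}{10\varepsilon(1+\varepsilon\sqrt\kappa)}.$$

Here $X\ge2$. Since $1+\varepsilon\sqrt\kappa\le101s$ and $\ln(1+1/s)\le1/s$, we also have $X\ge\Phi/1010$.

If $s<1/100$, use (26) with $\theta=1/4$ and $\lambda=2\varepsilon/\sqrt\kappa$. We have $\delta+\lambda\kappa\le2s$ and $1-\lambda\ge e^{-2\lambda}$. Hence (26) holds whenever

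$$n+1\le X':=\frac{\sqrt\kappa}{8\varepsilon}\ln\frac1{8s}.$$

Here $X'\ge2$ and $X'\ge\Phi/16$. Thus (b) holds with $c=1/2020$. $\square$

The maps used in the lower bounds above are nonlinear. We conclude by showing that the logarithm cannot be obtained from affine maps. The weighted average in the proof is familiar from subgradient methods [10].

**Theorem 3.** *Let $0<\varepsilon\le1/40$ and $0\le\delta\le1$, and assume that $\gamma=1$. The least number of evaluations with which a deterministic method finds an $(\varepsilon,\delta)$-solution for every admissible affine $T$ lies between two positive absolute multiples of*

$$\min\bigl\{\sqrt\kappa/\varepsilon,\ 1/\varepsilon^2\bigr\}. \tag{32}$$

*The upper bound holds for every $\gamma$.*

*Proof.* Since $\Phi\le1/\varepsilon^2$, Theorem 2(a) gives one of the upper bounds. For the other, apply (2) to $\widetilde T$ in $(\mathcal H,\|\cdot\|_A)$, with $u_0=0$ and $\lambda_k=2/(k+2)$. These steps satisfy (9) with $\kappa$ replaced by $1$. Multiplying (10) by $(k+1)(k+2)/2$ and summing over $0\le k<n$, we obtain

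$$\sum_{k=1}^nk\bigl(\|u_k\|_A^2-r^2\bigr)\le0.$$

Therefore, $\bar u:=\frac2{n(n+1)}\sum_{k=1}^nku_k$ satisfies $\|\bar u\|_A\le r$. By (13), $\|u_k-\widetilde Tu_k\|_A\le12/(k+1)$. Since $\widetilde T$ is affine, (29) gives

$$\|\bar u-T\bar u\|\le\frac{24\sqrt\kappa}{n+1},$$

as required.

For the lower bound, let $e$ be a unit vector in the spectral subspace for $[\kappa/2,\kappa]$. Let $f_1,\dots,f_{n+1}$ be orthonormal vectors, orthogonal to $e$, in the spectral subspace for $[1,2]$. Put $d=(2n+2)^{-1/2}$ and $t=\min\{1,\varepsilon\sqrt\kappa\}$. With $\xi_0,\dots,\xi_{n+1}$ as in (21), define

$$Tx=\bigl((1-t)\xi_0+\sqrt t\,(d-\xi_{n+1})\bigr)e+df_1+\sum_{j=1}^n\xi_jf_{j+1}. \tag{33}$$

This affine map is nonexpansive, because $(1-t)^2+t\le1$. It fixes $z=d\sum_jf_j$, and $\|z\|_A\le1$. Hence it is admissible.

Given a deterministic method, choose $f_k$ after the $k$th query, orthogonal to the first $k$ queries. Choose $f_{n+1}$ orthogonal to all the queries and to the output $x$. This is possible because the spectral subspace is infinite-dimensional. It is consistent because the reply (33) to the $k$th query then involves only $e,f_1,\dots,f_k$.

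If $x$ is an $(\varepsilon,\delta)$-solution, then $\|x\|_A^2\le2$, so that $|\xi_0|\le\|x\|_A\langle A^{-1}e,e\rangle^{1/2}\le2/\sqrt\kappa$. Since $\xi_{n+1}=0$,

$$\varepsilon\ge\langle Tx-x,e\rangle=\sqrt t\,d-t\xi_0\ge\sqrt t\,d-2\varepsilon.$$

Thus $n+1\ge t/(18\varepsilon^2)$. The right side is at least $2$, so $n\ge t/(36\varepsilon^2)$. As $t/\varepsilon^2$ is the quantity in (32), the proof is complete. $\square$

When $\gamma>1$, Theorem 1 determines the order $(\ln n)/n$ for $\delta=0$, but not the leading constant. We do not know how that constant depends on the eigenvalues of $A$ below its essential spectrum.
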